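# How Strong Must a Value-Based Prior Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A value-based prior gives each policy π a density proportional to exp(αV(π)), in order to express the belief that a mentor seeks reward. Its mode is an optimal policy for every α > 0. We ask how large α must be before its *mass* expresses that belief, and answer the question for the slippery mazes in which the prior was first tested. In a maze of side n with a unit goal reward, the critical strength is Θ(n log² n). Below it, the prior is within exp(−n^{1/6}) of the uniform prior in total variation. The two posteriors remain equally close after polynomially many demonstrations from a mentor whose routes are spread out. Above it, the prior expects the mentor to succeed, but also expects independent demonstrations to coincide far more often than random walks would. The proof rests on an upper-tail estimate of the correct order for a planar random walk in a space-time random environment. For mazes with no slipping and no spare time, we find a sharp threshold at 3H log H, where H is the horizon.

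## 1 Introduction

A prior can play two roles in imitation learning. It can be a penalty added to the log likelihood, in which case only the maximizer matters. It can also be a belief about the mentor, to be sampled from, averaged over and normalized. The two roles can come apart when there are many parameters, because the region around the mode may have very little volume.

Syed and Schapire [10] proposed the *value-based prior* P(π) ∝ exp(αV(π)), where V is the value in a modeling Markov decision process (MDP). They motivated it as a belief and used it as a penalty. They left it unnormalized and gave no rule for choosing α. They also observed that, since policies of equal value have equal density, it appears to take no position on how the mentor earns its reward.

In this paper we examine the prior as a belief. We work in their maze, where the goal lies in the corner opposite the start, moves sometimes slip, and the policy may depend on time. For which α does the prior expect the mentor to reach the goal?

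There are two natural guesses. A random policy succeeds with probability exponentially small in n, which suggests α ≈ n. A policy has order n³ parameters, which suggests α ≈ n³. The answer is n log² n. A policy can succeed by steering carefully inside a moving corridor of radius about log n, while behaving arbitrarily elsewhere. Our main theorem shows that nothing is cheaper, up to a constant in the exponent. This remains true if we ask only for a success probability of exp(−n^{1/5}).

The difficulty is that no single mistake is fatal. There is time to spare, so a policy could recover lost walkers later, or spread a faint bias over a large region. We rule out all such strategies together.

After reviewing related work, we define the model. We then estimate the volume of successful policies and derive the consequences for the prior and the posterior.

## 2 Related Work

Distributions that exponentiate a policy's value have also been used for policy search by Wingate *et al* [13] and for planning by Tolpin [12]. Elliott *et al* [5] analyzed such distributions using singular learning theory. Their asymptotics hold in a fixed MDP as the inverse temperature tends to infinity. Our MDP grows, and the transition occurs when α is much smaller than the number of parameters.

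A uniformly random time-dependent policy defines a random walk in a space-time random environment. Large deviations of the walk's position were studied by Yilmaz [14]. Barraquand and Corwin [1] solved a one-dimensional case, and Barraquand *et al* [2] studied higher-dimensional Dirichlet environments. We need a different quantity: the probability that the *environment* makes a rare displacement likely. The closest work is that of Hartmann *et al* [6]. Using numerical and statistical-physics methods, they tilt a one-dimensional environment by the exponential of such a displacement probability at the diffusive scale, and find a first-order transition. We know of no earlier estimate of the correct order for linear displacements in the plane.

Several of our ingredients have precedents. The corridor is a moving version of Sznitman's logarithmic traps [11]. Comparing an unusual environment with a nearby typical one is an idea of Talagrand, applied to polymers by Carmona and Hu [4]. Sabot [9] used spread-out flows to bound escape probabilities. Lemma 4.2 combines an expansion around the averaged walk, in the spirit of [3], with the study of two walkers in one environment, as in [8].

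## 3 Problem Formulation

The maze has cells {0,…,n}², and the actions are the four compass directions 𝒜 = {±e₁, ±e₂}. With probability ρ ∈ (0,1), the chosen direction is replaced by a uniformly random one. A move into a wall leaves the position unchanged. The walker starts at (0,0), and the goal is (n,n).

The horizon is H = ⌊hn⌋, where h(1−ρ) > 2, so there is enough time to reach the goal. The experiments in [10] have n = 29, H = 90 and ρ = 0.3. As in their comparison with other methods, the modeling MDP contains only the goal reward. We omit their duplicated actions.

A *site* is a pair (s,t) consisting of a cell and a time t < H. A policy π assigns a distribution $\pi^t_s$ on 𝒜 to each site. The direction attempted there has distribution
$$\omega^t_s(a)=(1-\rho)\pi^t_{sa}+\rho/4 .$$
The goal pays 1 once, so V(π) is the probability of visiting it by time H.

Let ν be the uniform prior, under which the $\pi^t_s$ are independent and uniform on the simplex. The normalized value-based prior is
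$$P_\alpha(d\pi)=Z_\alpha^{-1}e^{\alpha V(\pi)}\nu(d\pi),\qquad Z_\alpha=E_\nu e^{\alpha V},\qquad \alpha\ge0 .$$
We write $E_\alpha$ for its expectation. A data set 𝒟 of m trajectories has likelihood proportional to $\prod(\pi^t_{sa})^{K_{sat}}$, where $K_{sat}$ counts the uses of action a at (s,t).

Throughout, n is sufficiently large, logarithms are natural, and |·| is the Euclidean norm. Unless stated otherwise, the positive constants c and C depend only on ρ and h. They may change from line to line.

## 4 Main Theorem and Analysis

**Theorem 4.1.**

*(a) $\nu(V\ge e^{-n^{1/5}})\le e^{-cn\log^2n}$.*

*(b) If $\log n\le R\le n^{1/3}$, then $e^{-CnR^2}\le \nu(V\ge 1-e^{-R})\le e^{-cnR^2}$.*

For the upper bounds, we show that a typical policy disperses the walker (Section 4.1). A policy close to a typical one therefore has a chance of losing the walker for good (Section 4.2). It follows that successful policies are far from typical ones, and so have small volume (Section 4.3). Section 4.4 gives the lower bound.

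We use the following form of concentration. For measurable sets of policies A and B, with Euclidean distance on the vector of all policy entries,
$$\nu(A)\,\nu(B)\le \exp\big(-c\operatorname{dist}(A,B)^2\big).\tag{1}$$
For the standard Gaussian measure in any dimension, this holds with c = 1/4 [7]. It transfers to ν because a uniform point of the simplex is a Lipschitz function of three independent Gaussians: apply the normal distribution function, sort, and take the spacings.

### 4.1 A typical policy disperses the walker

Here we work on ℤ². Let $\kappa^t_x$ be random distributions on 𝒜, with all entries at least σ > 0. Assume that $\bar\kappa^t=E\kappa^t_x$ does not depend on x. Assume also that the sites split into mutually independent groups, each consisting of at most g sites with a common time.

Let $\mu_t$ be the law at time t, given κ, of the walk started at 0. Let $\bar x_t$ be the mean of the distribution $E\mu_t$. We write $\|\cdot\|_p$ for the $L^p$ norm over κ.

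**Lemma 4.2.** *For each p ≥ 2, with constants depending only on p, σ and g,*
$$\|\mu_t(x)\|_p\le \frac{C}{t+1}\exp\Big(-\frac{c|x-\bar x_t|^2}{t+1}\Big).$$

*Proof.* **Step 1: The averaged walk.** Define
$$|\nabla f|^2(y)=\sum_{a,a'}\big(f(y+a)-f(y+a')\big)^2,\qquad \Lambda(\zeta)=\sum_{a,a'}\big(1-\cos \zeta\cdot(a-a')\big).$$
If Γ is a convolution of j of the distributions $\bar\kappa^t$, then $|\hat\Gamma|^2\le e^{-\sigma^2j\Lambda}$. Since $\Lambda\ge 2-\cos2\zeta_1-\cos 2\zeta_2$, Fourier inversion and Plancherel's identity give
$$\max\Gamma\le \frac C{j+1},\qquad \sum_y|\nabla\Gamma|^2(y)\le \frac C{(j+1)^2}.\tag{2}$$

**Step 2: Two walkers separate.** Run two walkers independently in the same κ, and average over κ. The difference of their first coordinates is a martingale. Its increments are bounded by 2 and have conditional variance at least 2σ.

Let $\eta_j$ be the supremum of $\Pr(S_j=0)$ over all martingales S with these properties and any fixed starting value. We claim that $\eta_j\to0$.

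For j ≥ 2i, we have $ES_{j-i}^2\ge S_0^2+\sigma j$ and $ES_{j-i}^4\le C(S_0^2+j)^2$. By the Paley–Zygmund inequality, $S_{j-i}^2\ge\sigma j/2$ with probability at least c. On that event, Chebyshev's inequality bounds the conditional probability of $S_j=0$ by Ci/j. Hence
$$\eta_j\le(1-c)\eta_i+Ci/j .$$
Letting j and then i tend to infinity proves the claim.

**Step 3: A recursion.** Let L be an integer to be chosen, and let $B_r(x)$ be the square of radius r around x. The constants in this step do not depend on L. Put
$$M_t=\sup_x\|\mu_t(B_{2L}(x))\|_p^2,\qquad Y_t=\sup_x\Big\|\sum_{y\in B_L(x)}\mu_t(y)^2\Big\|_{p/2},\qquad w_t=(1+t/L^2)^{-2}.$$

Two walkers that meet in $B_L(x)$ at time t ≥ L were both in $B_{2L}(x)$ at time t−L. So the sum defining $Y_t$ equals $\mu_{t-L}(B_{2L}(x))^2X$, where 0 ≤ X ≤ 1. Given the environment before time t−L, the mean of X is at most $\eta_L$. Therefore
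$$Y_t\le\eta_L^{2/p}M_{t-L}\quad(t\ge L),\qquad Y_t\le1\quad(t<L).\tag{3}$$

Fix T and x. Let χ be the uniform distribution on $B_L(0)$. Let ψ be a (1/L)-Lipschitz function with values in [0,1] that equals 1 on $B_{3L}(x)$ and vanishes outside $B_{4L}(x)$. Let $\psi_t(y)$ be the expectation of ψ at time T for the averaged walk started at (y,t), and set $f_t=\chi*\psi_t$.

Then $f_T\ge 1_{B_{2L}(x)}$. We have $\sum\psi\le CL^2$ and $\sum|\nabla\psi|^2\le C$, so (2) and Young's inequality give
$$f_0(0)^2\le Cw_T,\qquad \sum_y|\nabla\psi_{t+1}|^2(y)\le Cw_{T-t}.$$
Telescoping in time,
$$\sum_y\mu_T(y)f_T(y)=f_0(0)+\sum_{t<T}\sum_y\mu_t(y)\sum_a\big(\kappa^t_y(a)-\bar\kappa^t(a)\big)f_{t+1}(y+a).$$

Reveal the groups one at a time, in time order. The last sum is then a martingale. By Cauchy–Schwarz within groups and then Jensen's inequality, its squared increments sum to at most
$$g\sum_{t,y}\mu_t(y)^2|\nabla f_{t+1}|^2(y)\le \frac g{L^2}\sum_{t,x'}|\nabla\psi_{t+1}|^2(x')\sum_{y\in B_L(x')}\mu_t(y)^2 .$$
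Burkholder's inequality states that $\|\sum d_i\|_p^2\le C_p\|\sum d_i^2\|_{p/2}$ for martingale differences $d_i$. Together with the triangle inequality, it yields
$$M_T\le Cw_T+CL^{-2}\sum_{t<T}w_{T-t}Y_t .$$

Suppose that $M_t\le Aw_t$ for all t < T. By (3), $Y_t\le4(1+\eta_L^{2/p}A)w_t$. Splitting the sum at T/2 shows that $L^{-2}\sum_{t<T}w_{T-t}w_t\le Cw_T$. Hence
$$M_T\le C_0(1+\eta_L^{2/p}A)\,w_T .$$
Take A = 2C₀, and fix L so that $C_0\eta_L^{2/p}\le1/2$. The induction closes, and gives $\|\mu_t(x)\|_p\le \sqrt A\,L^2/(t+1)$.

**Step 4: Decay in space.** For the averaged walk to end at x, one of its two halves must deviate from its mean by at least $|x-\bar x_t|/2$. Apply Hoeffding's inequality to that half and (2) to the other. This gives
$$E\mu_t(x)\le \frac C{t+1}e^{-c|x-\bar x_t|^2/(t+1)} .$$
Now use $E\mu_t(x)^p\le(E\mu_t(x))^{1/2}(E\mu_t(x)^{2p-1})^{1/2}$ and Step 3 with exponent 2p−1. ∎

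### 4.2 Nearby policies lose the walker

For two policies and a cell s, define
$$\Delta_{s,r}(\pi,\pi')=\sum_{t<H}\ \sum_{|s'-s|\le r}|\pi^t_{s'}-\pi'^t_{s'}|^2 .$$
Let $\ell=\lceil n^{2/3}\rceil$. A walker started at a site *stalls* if it stays fewer than ℓ columns from its starting column until time H.

**Lemma 4.3.** *Let $1\le R\le n^{1/3}$, and let z be a site with cell s. There is a set $G_z$ of policies with $\nu(G_z)\ge1/2$ and the following property. If $\pi'\in G_z$ and*
$$\Delta_{s,r}(\pi,\pi')\le R^{7/4}r^{5/4}\quad\text{for all }r\ge R,\tag{4}$$
*then a walker following π from z stalls with probability at least $e^{-CR}$.*

*Proof.* We construct a law Q on paths that usually stalls and has relative entropy O(R) with respect to the walk under π.

**Step 1: Remove the walls.** Let F: ℤ → {0,…,n} be the map of period 2n+2 that fixes 0,…,n and satisfies F(−1−x) = F(x). Apply it to both coordinates. Give x ∈ ℤ² the step distribution of the cell F(x), exchanging opposite directions wherever F reverses orientation. Then F maps the planar walk to the maze walk.

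Only points within distance H of s matter. On those points F is 1-Lipschitz and at most g-to-one, where g depends only on h. Translate z to the origin at time 0. Let ω and ω′ be the planar step distributions obtained from π and π′. Let $\delta_t(x)\le2$ be the squared distance between the two policies at the corresponding maze site. By (4),
$$\sum_t\sum_{|x|\le r}\delta_t(x)\le gR^{7/4}r^{5/4}\qquad(r\ge R).\tag{5}$$

**Step 2: Add a fading random drift.** Put $v_t=(1+t/R)^{-2/3}$. For u ∈ [−1,1]², let $Q^u$ be the law of the walk with steps
$$\kappa^t_x(a)=\omega'^t_x(a)+\tfrac\rho8\,v_t\,u\cdot a .$$
Let Q be the average of $Q^u$ over uniform u, and let $q_t$ be its marginal at time t. These objects depend on π′ but not on π.

When π′ is drawn from ν, Lemma 4.2 applies for each u with σ = ρ/8. The mean position is $\bar x_t=\rho D_tu/4$, where $D_t=\sum_{i<t}v_i$. For t ≥ R, the quantity $D_t$ is of order $R^{2/3}t^{1/3}$. Set $r_t=\max(D_t,\sqrt t)$. Averaging the lemma's bound over u gives
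$$\|q_t(x)\|_{13}\le Cr_t^{-2}e^{-c|x|^2/r_t^2}\qquad(t\ge R).$$

**Step 3: Define $G_z$.** Let
$$\theta(x)=R^{-2}(1+|x|/R)^{-3/2},\qquad W=\sum_{t\ge R}\sum_xq_t(x)\,1\{q_t(x)>\theta(x)\}.$$
Since $r_t\ge cR(t/R)^{1/3}$ for t ≥ R,
$$E_\nu W\le\sum_{t\ge R}\sum_x\frac{E_\nu\, q_t(x)^{13}}{\theta(x)^{12}}\le C\sum_{t\ge R}(R/r_t)^6\le C\sum_{t\ge R}(R/t)^2\le CR .$$

Let A be the event that the first coordinate of the planar walk stays below ℓ in absolute value. This event implies stalling. For fixed u, after averaging over π′, the steps are independent and $|\bar x_t|\le Cn^{5/9}=o(\ell)$. Kolmogorov's maximal inequality gives $E_\nu Q(A^c)\le CH/\ell^2=o(1)$.

Let $G_z$ be the set of π′ for which W ≤ CR and Q(A) ≥ 1/2. By Markov's inequality, $\nu(G_z)\ge1/2$ for a suitable C.

**Step 4: Bound the entropy.** Fix $\pi'\in G_z$, and let $P^\pi$ be the planar path law under π. All entries of ω are at least ρ/4. So the relative entropy of $\kappa^t_x$ with respect to $\omega^t_x$ is at most $C(v_t^2+\delta_t(x))$. By convexity and the chain rule,
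$$\mathrm{KL}(Q\|P^\pi)\le C\sum_tv_t^2+C\sum_{t,x}q_t(x)\delta_t(x).$$
The first sum is at most 1+3R. The second is at most $2(R+1)+2W+\sum_{t,x}\theta(x)\delta_t(x)$. Applying (5) on dyadic annuli,
$$\sum_{t,x}\theta(x)\delta_t(x)\le C\sum_{i\ge0}R^{-2}2^{-3i/2}\cdot R^32^{5i/4}\le CR .$$
Thus $\mathrm{KL}(Q\|P^\pi)\le CR$. The data-processing inequality gives
$$Q(A)\log\frac1{P^\pi(A)}\le \mathrm{KL}(Q\|P^\pi)+\log2,$$
and the lemma follows. ∎

### 4.3 Successful policies have small volume

We prove a stronger statement, which will also handle demonstrations. Call the columns between n/4 and 3n/4 *central*. A set U of sites is *thin* if, for every cell s in a central column and every r ≥ 1, at most $r^{5/4}\log^{3/2}n$ sites of U have their cell within distance r of s. Let $V_U(\pi)$ be the largest value of a policy that agrees with π outside U.

**Proposition 4.4.** *If U is thin and $\log n\le R\le n^{1/3}$, then*
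$$\nu\Big(V_U>(1-e^{-R/12})^{n^{1/3}/5}\Big)\le e^{-cnR^2}.$$

Taking U empty gives the upper bound in Theorem 4.1(b). Taking R = log n as well gives part (a).

*Proof.* Apply Lemma 4.3 with parameter R₀ = εR. Choose the constant ε so that its stalling probability is at least $e^{-R/12}$.

Let G be the set of policies whose squared distance to every $G_z$ is less than $C_1\log n$. There are O(n³) sites. So (1) and a union bound give ν(G) ≥ 1/2 when C₁ is large enough.

Suppose that $\pi^0\in G$ and $|\pi-\pi^0|^2\le c_1nR_0^2$. Call column k *light* if, for every r ≥ 1, the sites within r columns of k contribute at most $R_0^2r/6$ to $|\pi-\pi^0|^2$. By the Vitali covering lemma for intervals, at most $C|\pi-\pi^0|^2/R_0^2$ columns are not light. For small c₁, at least n/4 central columns are therefore light.

Let $\tilde\pi$ agree with π outside U, and let z = (s,t) lie in a light central column. Choose $\pi'\in G_z$ with $|\pi^0-\pi'|^2\le C_1\log n$. For r ≥ R₀,
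$$\Delta_{s,r}(\tilde\pi,\pi')\le3\Big(2r^{5/4}\log^{3/2}n+\tfrac16R_0^2r+C_1\log n\Big)\le R_0^{7/4}r^{5/4}.$$
The last step uses $R_0^2r\le R_0^{7/4}r^{5/4}$ and R₀ ≥ ε log n. So a walker following $\tilde\pi$ stalls from every such site with probability at least $e^{-R/12}$.

Select at least n/(4ℓ) light central columns, spaced at least ℓ apart. A successful walker must reach each in turn. Applying the strong Markov property at the successive first arrivals gives
$$V(\tilde\pi)\le(1-e^{-R/12})^{n/(4\ell)-1}\le(1-e^{-R/12})^{n^{1/3}/5}.$$
The event in the proposition thus has squared distance at least $c_1nR_0^2$ from G. Now apply (1). ∎

### 4.4 A corridor suffices

It remains to prove the lower bound in Theorem 4.1(b). Choose λ > 1/h and δ > 0 with 2(λ+δ) < 1−ρ. Put $\gamma_t=\min(\lambda t,n)$.

Call (s,t) *steered* if, for i = 1,2, coordinate i of the mean attempted step is within δ/2 of
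$$\gamma_{t+1}-\gamma_t-\delta\operatorname{sgn}(s_i-\gamma_t).$$
Every mean step of ℓ₁-norm at most 1−ρ is attainable. So under ν the sites are steered independently, each with probability at least c.

The *corridor* consists of the sites with $|s_i-\gamma_t|\le C_2R$ for both i. With probability at least $e^{-CnR^2}$, all of them are steered. We show that this implies $V\ge1-e^{-R}$.

Modify the policy outside the corridor so that every site is steered. It suffices to show that the modified walk $X_t$ stays in the corridor and visits the goal, except with probability $e^{-R}$.

Each offset $|X_{t,i}-\gamma_t|$ has bounded increments. It has drift at most −δ/2 whenever it is at least 2. The walls can only reduce it, because $\gamma_{t+1}\in[0,n]$. Hence, for a small constant τ > 0, the function $\Phi_t=\sum_ie^{\tau|X_{t,i}-\gamma_t|}$ satisfies
$$E[\Phi_{t+1}\mid X_0,\dots,X_t]\le(1-c)\Phi_t+C .\tag{6}$$
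Thus $E\Phi_t\le C$. The probability of leaving the corridor is at most $CHe^{-\tau C_2R}$, which is at most $e^{-R}/2$ for large C₂.

During the last cn steps, the corridor is centered at the goal. From any corridor site in this period, (6) brings the expectation of Φ down to a constant in CR steps. With probability at least 1/2 the walker is then a bounded distance from the goal. From there it reaches the goal in a bounded number of steps with probability at least c.

There is time for $cn/R\ge cn^{2/3}$ such attempts. So the probability of staying in the corridor but missing the goal is at most $e^{-cn^{2/3}}\le e^{-R}/2$. This completes the proof of Theorem 4.1. ∎

## 5 Consequences for Imitation Learning

Write N = n log² n and $\varepsilon_n=e^{-n^{1/5}}$.

### 5.1 The critical strength

**Theorem 5.1.**

*(a) If α ≤ cN, then $\|P_\alpha-\nu\|_{TV}\le e^{-n^{1/6}}$.*

*(b) If $n\le\alpha\le e^{n^{1/3}}$, then*
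$$\log Z_\alpha=\alpha-\Theta\big(\min\{\alpha,\ n\log^2\alpha\}\big),\qquad E_\alpha V\ge1-\frac{Cn\log^2\alpha}{\alpha}.$$

*(c) There is a constant v₀ > 0 such that $P_\alpha(\varepsilon_n\le V\le v_0)\le e^{-cN}$ for every α ≥ 0.*

By part (c), no choice of α makes the prior expect a success probability of, say, 1/n.

*Proof.* (a) The density of $P_\alpha$ with respect to ν is at least $1/Z_\alpha$. So the distance is at most
$$Z_\alpha-1\le e^{\alpha\varepsilon_n}-1+e^\alpha\,\nu(V\ge\varepsilon_n).\tag{7}$$
Apply Theorem 4.1(a).

(b) We have $e^{-\alpha}Z_\alpha=E_\nu e^{-\alpha(1-V)}$, which is at least $e^{-\alpha}$. By Theorem 4.1(b) with R = log α, it is also at least $e^{-1-Cn\log^2\alpha}$.

For α ≤ n⁴, it is at most $e^{-\alpha/2}+e^{-cN}$. For α ≥ n⁴, taking R = ½ log α bounds it by $e^{-\sqrt\alpha}+e^{-cn\log^2\alpha}$. This proves the first claim. The second follows from
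$$0\le\mathrm{KL}(P_\alpha\|\nu)=\alpha E_\alpha V-\log Z_\alpha .\tag{8}$$

(c) For v₀ ≤ 1/2, Theorem 4.1(b) gives
$$Z_\alpha\ge\max(1,e^{\alpha/2-CN})\ge e^{\alpha v_0-2v_0CN}.$$
The event in question has unnormalized mass at most $e^{\alpha v_0-cN}$. Take v₀ small. ∎

### 5.2 Adding demonstrations

Successful demonstrations are exponentially unlikely under ν. Closeness of the priors therefore does not by itself imply closeness of the posteriors.

Fix b > 0 and β ∈ (0,1]. Call a mentor *spread out* if both of the following hold:

- Away from the east wall, its mean attempted step has eastward component at least b.
- It visits each cell in columns n/8 through 7n/8 with probability at most $n^{-\beta}$.

The example to keep in mind is a mentor who tosses a coin between north and east.

**Theorem 5.2.** *Let α ≤ cN. The posteriors obtained from $P_\alpha$ and from ν are within $e^{-n^{1/6}}$ in total variation:*

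*(a) for every data set of m ≤ c log² n trajectories;*

*(b) with probability 1−o(1), for $m\le n^{\beta/12}$ independent demonstrations by a spread-out mentor.*

*Proof.* Let $\nu_{\mathcal D}$ be the posterior obtained from ν. By (7) with $\nu_{\mathcal D}$ in place of ν, it suffices to show that $\nu_{\mathcal D}(V\ge\varepsilon_n)\le e^{-c'N}$ for a constant c′ > 0.

(a) Since $E_\nu\log\pi^t_{sa}=-11/6$, Jensen's inequality gives $E_\nu\prod(\pi^t_{sa})^{K_{sat}}\ge e^{-2mH}$. Hence $\nu_{\mathcal D}\le e^{2mH}\nu$, and Theorem 4.1(a) applies.

(b) Let U be the set of visited sites. Outside U, the measures $\nu_{\mathcal D}$ and ν have the same marginal, and $V\le V_U$. By Proposition 4.4, it suffices to show that U is thin with probability 1−o(1).

By Azuma's inequality and a union bound, the following holds with probability 1−o(1). In any j consecutive steps away from the east wall, every demonstration advances at least bj/2 − C log n columns. (Constants in this part may depend on b and β.)

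Each demonstration then spends at most C(r + log n) steps within r columns of any central column. For r ≤ n/8, this uses the fact that it cannot return from the east wall. For larger r, it follows from H ≤ Cr.

Put $r_0=n^{\beta/3}$. For r ≥ r₀ we have $m\le r^{1/4}$, so the thinness bound holds.

A given demonstration enters a given ball of radius r₀ around a central cell with probability at most $Cn^{-\beta/3}$. So ⌈12/β⌉ or more demonstrations enter it with probability at most $(Cn^{-\beta/4})^{\lceil 12/\beta\rceil}=O(n^{-3})$. A union bound over the cells gives the thinness bound for r ≤ r₀. ∎

### 5.3 What a strong prior believes

Let I(π) be the expected number of times that two independent demonstrations occupy the same site before either reaches column ⌊n/2⌋. For comparison, two independent planar random walks meet O(log n) times on average in H steps.

**Theorem 5.3.** *If $CN\le\alpha\le e^{n^{1/3}}$, then $E_\alpha I\ge cn/\log^2\alpha$.*

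At every polynomial strength above CN, the prior thus expects at least cn/log² n meetings. Giving equal density to policies of equal value does not make it neutral about how the mentor succeeds.

*Proof.* Stop the walk at column ⌊n/2⌋. Let $d_t(s)$ be the probability of being at (s,t) and not yet stopped, so that $I=\sum_{t,s}d_t(s)^2$.

Put f(s) = (s₁+½)². Before stopping, a uniformly random step increases f by ½ on average, including at the walls. Under π, the mean increase is $\frac12+n\xi_{t,s}$. Here $\xi_{t,s}$ depends only on $\pi^t_s$, is bounded by a constant, and has mean zero under ν.

The expected final value of f is at least n²V/4, so
$$M:=\sum_{t,s}d_t(s)\xi_{t,s}\ge nV/4-C .$$
Each $d_t$ depends only on the policy at earlier times. Hoeffding's lemma therefore gives $E_\nu e^{\tau M-C\tau^2I}\le1$ for every τ > 0. By the variational formula for relative entropy,
$$\tau E_\alpha M-C\tau^2E_\alpha I\le \mathrm{KL}(P_\alpha\|\nu).$$
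By Theorem 5.1(b) and (8), we have $E_\alpha M\ge cn$, and the right side is at most Cn log² α. Optimizing over τ proves the theorem. ∎

### 5.4 Mazes without slipping

With no slipping and no spare time, we can locate the threshold exactly.

**Theorem 5.4.** *Let ρ = 0 and H = 2n, and fix ε > 0. If α ≤ (3−ε)H log H, then $\|P_\alpha-\nu\|_{TV}\to0$. If α ≥ (3+ε)H log H, then V → 1 in $P_\alpha$-probability.*

*Proof.* Success requires every move to be north or east. Extend the random policy to the infinite quadrant. Then $E_\nu V^H$ is at most the probability that H walkers sharing the policy make only such moves.

At a site holding k walkers, the action counts are uniform over their $\binom{k+3}3$ possibilities. So all k walkers go north or east with probability
$$(k+1)\Big/\tbinom{k+3}3\le(1+k/3)^{-2}.$$
Given this, the number going north is uniform on {0,…,k}.

Consider the chain in which the walkers at each site always split in this uniform way. Let $W_t$ be the product of the factors $(1+k/3)^{-2}$ at time t. Then $E_\nu V^H\le E\prod_{t<H}W_t$.

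Take a median occupied column at time t, and let J count the walkers in or west of that column at time t+1. Given the past, J is uniform on the integers of an interval containing H/2. Since $\prod(1+x_i)\ge1+\sum x_i$ for nonnegative $x_i$,
$$W_{t+1}\le(1+J/3)^{-2}\big(1+(H-J)/3\big)^{-2}\le CH^{-2}\big(1+\min(J,H-J)\big)^{-2}.$$
If the interval has length at least H/4, the last factor has mean at most C/H. Otherwise min(J, H−J) ≥ H/4. In both cases, $W_{t+1}$ has conditional mean at most C/H³. Markov's inequality now gives
$$\nu(V\ge v)\le v^{-H}C^HH^{-3H}.\tag{9}$$

Suppose α ≤ (3−ε)H log H. Split $Z_\alpha-1=E_\nu(e^{\alpha V}-1)$ at V = H⁻² and V = 1/4. By (9), the three parts are at most $e^{\alpha/H^2}-1$, $C^HH^{-H/4}$ and $C^HH^{-\varepsilon H}$. All three tend to zero, which proves the first claim.

The law of V is stochastically increasing in α, so for the second claim take α = (3+ε)H log H. Fix a shortest path. With probability $\alpha^{-3H}$, each of its actions has probability at least 1−1/α. Hence
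$$Z_\alpha\ge e^{\alpha-H}\alpha^{-3H}=e^\alpha H^{-(3+o(1))H}=H^{(\varepsilon-o(1))H}.$$
Put v = ε/(6+2ε). Policies with V ≤ v contribute at most $H^{\varepsilon H/2}$ to $Z_\alpha$. For fixed δ > 0, (9) shows that those with v ≤ V ≤ 1−δ contribute at most $e^{(1-\delta)\alpha}H^{-(3-o(1))H}$. Both contributions are $o(Z_\alpha)$. ∎

## 6 Summary and Future Work

In a slippery maze of side n, a value-based prior needs strength of order n log² n before it expects the mentor to succeed. At lower strengths it can change the maximum a posteriori estimate while leaving the prior distribution, and the posteriors of Theorem 5.2, essentially unchanged. At higher strengths it expects success together with heavily overlapping demonstrations.

Our results are asymptotic, and they do not locate the threshold for a 30-by-30 maze. With slipping, we have determined the order of the threshold but have not shown that it has a limiting constant. It would also be useful to treat priors on stationary or deterministic policies, and to learn how the threshold changes with many demonstrations from an arbitrary mentor.
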